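# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR WAVELET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The statistical constraints introduced by Combettes and Pesquet for image restoration rest on the asymptotic normality of a normalized sum over wavelet coefficients. In this paper, their theorem is derived from one differentiation and the classical limit theorems. The mean and the variance of the summands are obtained together, with no use of Stein's identity, smoothing, or orthogonal expansions. As in the original setting, the signal coefficients are i.i.d., the noise coefficients are i.i.d. centered Gaussian and independent of the signal, and the test function is continuous, piecewise differentiable, nonzero, and square integrable together with its derivative under the law of the data. The original growth condition on the test function and the finite variance of the signal are not needed.

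*Keywords:* central limit theorem; confidence region; image restoration; Stein's identity; wavelets.

*AMS Subject Classification:* 60F05, 62E20, 94A08

## 1. Introduction

In linear image restoration, an unknown element $\overline{x}$ of a real Hilbert space $\mathcal H$ must be estimated from the data

$$y=L\overline{x}+u, \tag{1.1}$$

where $L$ is a bounded linear blur and $u$ is noise. Combettes and Pesquet [4] confine the estimate to hyperslabs computed from the wavelet coefficients of $y$. The widths of these hyperslabs come from their main result, Theorem 3.1 in [4]: for Gaussian noise and i.i.d. coefficients, a statistic built from a suitable test function $\psi$ is asymptotically standard normal. (The other theorem in [4], on the convergence of an algorithm, is quoted there from earlier work.)

The substance of this result is the computation of two moments. Existing arguments treat the mean and the variance separately, and the variance raises an integrability question. We observe that a single equality between integrals of nonnegative functions settles all three points. In Section 2, we describe the statistic and review existing arguments. The proof is given in Section 3. The examples of Section 4 clarify the role of the hypotheses.

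## 2. Statistical model and previous work

### 2.1. *Notation*

A wavelet basis, a resolution level, and an orientation are fixed and omitted from the notation. The corresponding coefficients of an image $x$ are $(w_k(x))_{k\in\mathbb Z^2}$, and the observation window is $\mathbb K=\{0,\dots,K-1\}^2$. The density of the law $\mathcal N(0,1)$ is denoted by $g$, so that $g'(t)=-tg(t)$. We take *piecewise differentiable* in the wide sense of differentiable outside a countable set, on which the derivative is set to $0$.

### 2.2. *General model*

Set $A_k=w_k(L\overline x)$, $U_k=w_k(u)$, and $Y_k=w_k(y)=A_k+U_k$, and let $\sigma>0$ be the standard deviation of the noise coefficients. Given $\psi\colon\mathbb R\to\mathbb R$, the statistic and its normalization, defined in (3.19) and (3.25) of [4], are

$$T_K(x)=\frac1{K^2}\sum_{k\in\mathbb K}\Big(\big(w_k(Lx)-Y_k\big)\psi(Y_k)+\sigma^2\psi'(Y_k)\Big) \tag{2.2}$$

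and

$$V_K=\frac{\sigma}{K^2}\sqrt{\sum_{k\in\mathbb K}\big(\psi(Y_k)^2+\sigma^2\psi'(Y_k)^2\big)}. \tag{2.3}$$

In terms of the variables

$$Z_k=\sigma^2\psi'(Y_k)-U_k\psi(Y_k)\quad\text{and}\quad Q_k=\sigma^2\psi(Y_k)^2+\sigma^4\psi'(Y_k)^2, \tag{2.4}$$

we have

$$\frac{T_K(\overline x)}{V_K}=\frac{K^{-1}\sum_{k\in\mathbb K}Z_k}{\sqrt{K^{-2}\sum_{k\in\mathbb K}Q_k}}, \tag{2.5}$$

where both ratios are set to $0$ if $V_K=0$. For i.i.d. coefficients, the task is therefore to show that

$$\mathsf EZ_0=0\quad\text{and}\quad \mathsf EZ_0^2=\mathsf EQ_0. \tag{2.6}$$

### 2.3. *Previous work*

In [4], the first equality in (2.6) is imported from Stein's identity [10]. For the second, $\mathsf EZ_0^2$ is split into three expectations, one of them is integrated by parts, and the cross terms are cancelled. The boundary terms are removed by the hypothesis

$$(\forall\theta\in\mathbb R)\quad \lim_{|t|\to+\infty}|t|\,\psi(t)^2\exp\Big(-\frac{(t-\theta)^2}{2\sigma^2}\Big)=0. \tag{2.7}$$

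The splitting and the cancellation also require $\mathsf E|U_0\psi(Y_0)|^2<+\infty$. This is true, but it is neither assumed nor verified in [4].

The variance formula goes back, in another form, to Stein [10]. It is the one-dimensional case of the isometry formula for the Gaussian divergence, which is classically proved by a commutation relation and a density argument [8, Section 1.3]. Bellec and Zhang [1, Theorem 2.1] apply Stein's identity twice to functions of class $C^2$ and then pass to the Gaussian Sobolev space by approximation. One can also use the Hermite calculus of [7, Chapter 1], which relies on the completeness of the Hermite polynomials and on Gaussian integration by parts to identify coefficients. Related identities appear in [9, Proposition 2] under growth and third moment conditions.

Finally, [2] contains a central limit theorem for nonseparable statistics of this type when the function dominates its derivative in mean square. In (2.3), the two contributions are in general of the same order.

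### 2.4. *Remarks*

Besides their algebra, the above derivations of (2.6) involve two further tasks.

- Stein's identity must be established beforehand as a separate result.
- The variance computation must be justified when $\psi$ and $\psi'$ are merely square integrable. This calls for an a priori estimate, an approximation argument, or a completeness theorem.

Both tasks disappear in the proof below.

## 3. A proof based on a single identity

### 3.1. *Introduction*

Apart from the theorems of Tonelli and of monotone convergence, we use only the following textbook facts.

- **Fundamental theorem of calculus** [3, Section 6.3], [6]. If $F$ is continuous and piecewise differentiable on $[a,b]$ and $F'$ is integrable there, then $\int_a^bF'=F(b)-F(a)$.
- **Classical limit theorems** [11, Chapter 2]. Let $(X_i)$ be i.i.d. If $\mathsf E|X_1|<+\infty$, then $n^{-1}\sum_{i\le n}X_i\to\mathsf EX_1$ in probability. If $\mathsf EX_1=0$ and $\mathsf EX_1^2=v<+\infty$, then $n^{-1/2}\sum_{i\le n}X_i\xrightarrow{\rm d}\mathcal N(0,v)$. Moreover (Slutsky), if $R_n\xrightarrow{\rm d}R$ and $D_n\to c\neq0$ in probability, with $c$ constant, then $R_n/D_n\xrightarrow{\rm d}R/c$.

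The idea is to compute $\mathsf E(Z_0+\lambda)^2$ without breaking up the square under the integral sign.

### 3.2. *Asymptotic normality via a shifted square*

**Proposition 3.1.** *Let $f\colon\mathbb R\to\mathbb R$ be continuous and piecewise differentiable with $\int_{\mathbb R}(f^2+f'^2)g<+\infty$, and let $\lambda\in\mathbb R$. Then*

$$\int_{\mathbb R}\big(f'(t)-tf(t)+\lambda\big)^2g(t)\,dt=\int_{\mathbb R}\big(f(t)^2+f'(t)^2+\lambda^2\big)g(t)\,dt. \tag{3.8}$$

**Proof.** Call the left integrand $P$ and the right integrand $M$. Both are nonnegative, $M$ is integrable, and $P$ is locally integrable because $f$ and $f'$ are locally square integrable. Set $F=(2\lambda f-tf^2)g$. Wherever $f$ is differentiable,

$$F'=\big(2\lambda f'-f^2-2tff'-2\lambda tf+t^2f^2\big)g=P-M. \tag{3.9}$$

Since $|2\lambda f|\le\lambda^2+f^2$, we also have $|F(t)|\le(1+|t|)M(t)$ for every $t$. Hence, for every $r>0$,

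$$\Big|\int_{-r}^rP-\int_{-r}^rM\Big|=|F(r)-F(-r)|\le(1+r)\big(M(r)+M(-r)\big). \tag{3.10}$$

The right-hand side tends to $0$ along some sequence $r_n\uparrow+\infty$, because $M$ is integrable whereas $1/(1+r)$ is not integrable at infinity. Monotone convergence along this sequence gives (3.8). □

We work under the following hypotheses.

**Assumption 3.1.**

(i) The families $(A_k)_{k\in\mathbb Z^2}$ and $(U_k)_{k\in\mathbb Z^2}$ are independent of each other.

(ii) The $U_k$ are i.i.d. with law $\mathcal N(0,\sigma^2)$, where $\sigma>0$.

(iii) The $A_k$ are i.i.d. with an arbitrary law $\mu$.

(iv) $\psi$ is continuous and piecewise differentiable.

(v) $0<\mathsf E\psi(Y_0)^2<+\infty$ and $\mathsf E\psi'(Y_0)^2<+\infty$.

**Remark 3.1.** These are the conditions that Assumption 3.1 of [4] imposes on the chosen subband, with (2.7) and the finite variance of $A_0$ deleted. The next theorem thus contains Theorem 3.1 of [4].

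**Theorem 3.1.** *Under Assumption 3.1, $T_K(\overline x)/V_K\xrightarrow{\rm d}\mathcal N(0,1)$ as $K\to+\infty$.*

**Proof.** By (v), $v=\mathsf EQ_0\in\,]0,+\infty[$. The variable $G=U_0/\sigma$ is standard normal and independent of $A_0$. With $f_a(t)=\sigma\psi(a+\sigma t)$, (2.4) reads

$$Z_0=f_{A_0}'(G)-Gf_{A_0}(G)\quad\text{and}\quad Q_0=f_{A_0}(G)^2+f_{A_0}'(G)^2. \tag{3.11}$$

Since $v<+\infty$, Tonelli's theorem shows that Proposition 3.1 applies to $f_a$ for $\mu$-almost every $a$. Integrating (3.8) with respect to $\mu(da)$, we get, again by Tonelli's theorem,

$$(\forall\lambda\in\mathbb R)\quad\mathsf E(Z_0+\lambda)^2=v+\lambda^2. \tag{3.12}$$

Taking $\lambda=0$ gives $\mathsf EZ_0^2=v$, and taking $\lambda=1$ then gives $\mathsf EZ_0=0$.

The pairs $(Z_k,Q_k)$ are i.i.d. and $\mathbb K$ has $K^2$ elements. Therefore, on the right of (2.5), the numerator converges in law to $\mathcal N(0,v)$ and the denominator converges in probability to $\sqrt v>0$. In particular $\mathsf P(V_K=0)\to0$, and Slutsky's lemma completes the proof. □

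**Remark 3.2.** Up to and including (3.12), only nonnegative functions are integrated over unbounded sets. This is why no preliminary estimate is needed. The integrability used in [4] becomes a consequence, since $U_0\psi(Y_0)=\sigma^2\psi'(Y_0)-Z_0$ is a difference of square integrable variables.

**Remark 3.3.** Identity (3.8) is equivalent to the known first and second order Stein formulas taken together, so the contribution lies in its proof. The term $fg$ in $F$ underlies Stein's identity, and the term $tf^2g$ underlies the integration by parts in [4]. Removing a boundary term by comparison with $1/r$ is a device from the classical proof of Heisenberg's inequality [5, Section 1]. The final passage to the limit is that of [4]. What we have not found elsewhere is the use of the single antiderivative $F$, with the shifted square kept whole, to obtain integrability, mean, and variance at once.

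### 3.3. *Confidence analysis*

Let $\mathsf p\in\,]0,1[$ and define $\tau>0$ by $\int_{-\tau}^{\tau}g=\mathsf p$. The constraint set of [4] is

$$S_K=\big\{x\in\mathcal H\;\big|\;|T_K(x)|\le\tau V_K\big\}. \tag{3.13}$$

Under Assumption 3.1, Theorem 3.1 and $\mathsf P(V_K=0)\to0$ give $\mathsf P(\overline x\in S_K)\to\mathsf p$.

## 4. Examples

Let $\sigma=1$ and suppose that Assumption 3.1(i)–(iii) holds. The first two examples show that each deleted hypothesis was a real restriction.

First, let $\mu$ be a Cauchy law and let $\psi=\tanh$, one of the test functions proposed in [4]. Since $\psi$ and $\psi'$ are bounded, Theorem 3.1 applies, although $A_0$ has no finite variance.

Next, let $A_k=0$ and $\psi(t)=e^{t^2/4}/(1+t^2)$. Then $\psi^2g=O(t^{-4})$ and $\psi'^2g=O(t^{-2})$ at infinity, so Theorem 3.1 applies. However, (2.7) fails for $\theta=1$, since the expression there equals $|t|e^{t-1/2}/(1+t^2)^2$.

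In contrast, the continuity of $\psi$ cannot be deleted. If $A_k=0$ and $\psi=\mathrm{sign}$, then $Z_k=-|U_k|$ and $Q_k=1$ almost surely. Hence $T_K(\overline x)/V_K=-K^{-1}\sum_{k\in\mathbb K}|U_k|\to-\infty$ in probability.

## References

1. P. C. Bellec and C.-H. Zhang, *Second order Stein: SURE for SURE and other applications in high-dimensional inference, Ann. Stat.*, **49** (2021) 1864–1903; arXiv:1811.04121.
2. P. C. Bellec and C.-H. Zhang, *De-biasing convex regularized estimators and interval estimation in linear models, Ann. Stat.*, **51** (2023) 391–436; arXiv:1912.11943.
3. D. L. Cohn, *Measure Theory*, 2nd ed. (Birkhäuser, 2013).
4. P. L. Combettes and J.-C. Pesquet, *Wavelet-constrained image restoration, Int. J. Wavelets Multiresolut. Inf. Process.*, **2** (2004) 371–389.
5. G. B. Folland and A. Sitaram, *The uncertainty principle: A mathematical survey, J. Fourier Anal. Appl.*, **3** (1997) 207–238.
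6. J. J. Koliha, *A fundamental theorem of calculus for Lebesgue integration, Amer. Math. Monthly*, **113** (2006) 551–555.
7. I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge University Press, 2012).
8. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006).
9. J.-C. Pesquet, A. Benazza-Benyahia, and C. Chaux, *A SURE approach for digital signal/image deconvolution problems, IEEE Trans. Signal Process.*, **57** (2009) 4616–4632; arXiv:0810.4807.
10. C. M. Stein, *Estimation of the mean of a multivariate normal distribution, Ann. Stat.*, **9** (1981) 1135–1151.
11. A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).
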